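# The worst-case conditioning of a kernel memory maintained by projection

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line learning; Kernel methods; Perceptron and projection; Numerical stability; Infinitely divisible kernels

## Abstract

Projection-based kernel Perceptrons store an instance only if its distance from the span of the stored ones exceeds a threshold $\eta$, and they work with the inverse of the resulting kernel matrix. We study how much numerical stability this test provides. For a general kernel, the smallest eigenvalue can be exponentially small in the number $n$ of stored instances. We prove that for the Gaussian kernel, and for every normalized infinitely divisible kernel, it is at least $\frac12\eta^{12}n^{-21-12\ln(1/\eta)}$, whatever the input dimension, the order of the data and the removal rule. We then show that the exponent has the right order. For small $\eta$, a removal threshold at most $\eta$, and $8\le n\le\exp(\eta^{-1/8})$, we construct polynomially many examples in dimension $n-1$ on which the Perceptron with dynamic memory of He and Wu, with the Gaussian kernel, reaches smallest eigenvalue $n^{-\Omega(\ln(1/\eta))}$. Hence no bound polynomial in both $n$ and $1/\eta$ is possible. For the Gaussian kernel in a fixed dimension and small $\eta$, the worst case over all sets that pass the test has the same form, with $n$ replaced by $\min\{n,\ln(1/\eta)\}$.

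## 1. Introduction

An online kernel learner has to decide which instances to remember. A common answer is to keep only those that are far from the span of the memory, and to replace the others by their projections (Csató & Opper, 2002; Engel, Mannor, & Meir, 2004; Orabona, Keshet, & Caputo, 2009). Each projection uses the inverse of the kernel matrix $K$ of the stored instances, so the method depends on $K$ being reasonably conditioned.

Consider the algorithm Projection with Dynamical Memory (PDM) of He and Wu (2012). Its incremental step admits an instance when the projection error exceeds $\eta$. Its decremental step ranks the stored instances by their coefficients and the diagonal of $K^{-1}$, and may remove one. He and Wu raise the question of instability in their Section 3.3. They answer that the incremental test prevents it, since no instance expressible by the others is admitted. This proves that $K$ is invertible. However, an instance is tested only against its predecessors, and later arrivals can make it almost redundant. We ask for the best quantitative form of their claim: how small can $\lambda_{\min}(K)$ be when $n$ instances have passed the test?

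Several lines of work bear on this question. The tested distances are the diagonal entries of the Cholesky factor of $K$. Kahan (1966) showed that these can exceed $\sqrt{\lambda_{\min}}$ by a factor exponential in $n$, even with greedy pivoting (see Higham, 2002). Honeine (2015) bounded eigenvalues when every atom is far from the span of *all* the others, which the online test does not ensure. Wenzel, Santin, and Haasdonk (2021) proved stability for Sobolev kernels when each selected point is within a constant factor of the farthest in the domain. The poor conditioning of Gaussian matrices is well known (Schaback, 1995; Karvonen & Oates, 2026), and the standard guarantees use the separation of the points (Narcowich & Ward, 1992; Wendland, 2005; Diederichs & Iske, 2019). In our setting they give a lower bound of order $\exp(-C_d/\eta^2)$ in dimension $d$. The only dimension-free guarantee we know is the determinant bound $\eta^{2(n-1)}/e$.

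We show that the truth lies between exponential and polynomial. Write $L=\ln(1/\eta)$. For normalized infinitely divisible kernels, $\lambda_{\min}(K)\ge\frac12\eta^{12}n^{-21-12L}$ (Theorem 1). Thus Kahan's phenomenon cannot occur, and at a fixed threshold the condition number is polynomial in $n$. Conversely, for small thresholds and $8\le n\le\exp(\eta^{-1/8})$, a Gaussian run of PDM in dimension $n-1$ attains $n^{-\Omega(L)}$ despite the decremental step (Theorem 2). For the Gaussian kernel in a fixed dimension and small $\eta$, the separation bound improves to $\exp(-C_dL\ln L)$ for all $n$, and this order is sharp (Theorem 3).

## 2. The projection technique

Let $k$ be a kernel with $k(x,x)=1$ and reproducing kernel Hilbert space $\mathcal H$, and write $k_x=k(x,\cdot)$. Fix $0<\eta<1$ and $\eta'\ge0$. PDM keeps a support set $S$ and a hypothesis $f=\sum_{x_i\in S}\alpha_ik_{x_i}$, initially empty and zero. It changes them only after a mistake on an example $(x,y)$, as follows.

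- *Incremental projection.* If $k_x$ is within distance $\eta$ of the span of $S$, then $f+yk_x$ is projected onto that span. Otherwise $x$ is stored and $f$ becomes $f+yk_x$.
- *Decremental projection.* This step runs only if $x$ was stored. The *loss* of a stored instance is the distance from $f$ to the span of the others. If the smallest loss is at most $\eta'$, that instance is removed and $f$ is projected.

Projectron omits the second step. The budget version PDMB removes an instance only when $|S|$ exceeds a budget $B$. We consider all three in exact arithmetic.

For a sequence $x_1,\dots,x_n$, let $P_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{k_{x_1},\dots,k_{x_j}\}$, with $P_0=0$. Put

$$p_j=\|k_{x_j}-P_{j-1}k_{x_j}\|.$$

We call the sequence *$\eta$-admissible* if $p_j>\eta$ for all $j$. Deleting terms can only increase the remaining distances. Therefore the support set, in order of arrival, is always admissible, whatever rule is used for removal. Since a Gram determinant is the product of the squared distances, every principal submatrix satisfies

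$$\det K_T\ge\eta^{2|T|}. \tag{1}$$

For $i\le j$, let $\chi_{ij}\in V_j$ equal $1$ at $x_i$ and $0$ at the other points among $x_1,\dots,x_j$. It spans the orthogonal complement, in $V_j$, of those other points. For $f\in V_j$ we thus have

$$\alpha_i=\langle f,\chi_{ij}\rangle,\qquad \text{loss of }x_i=\frac{|\alpha_i|}{\|\chi_{ij}\|},\qquad \|\chi_{ij}\|\ge1. \tag{2}$$

If $E$ is the distance from $k_{x_1}$ to $\operatorname{span}\{k_{x_2},\dots,k_{x_n}\}$, then

$$\lambda_{\min}(K)\le 1/(K^{-1})_{11}=\|\chi_{1n}\|^{-2}=E^2. \tag{3}$$

For general kernels the worst case is easy to describe. The $n-1$ largest eigenvalues sum to at most $n$, so their product is at most $e$ and $\lambda_{\min}\ge\eta^{2(n-1)}/e$. For the linear kernel, take $x_1=e_1$ and $x_j=\sqrt{1-p^2}\,e_{j-1}+pe_j$ with $p$ slightly above $\eta$. This sequence is admissible, and (3) gives $\lambda_{\min}\le(p^2/(1-p^2))^{n-1}$.

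A kernel with positive values is *infinitely divisible* if $k^t$ is positive semidefinite for every $t>0$ (Schoenberg, 1938; Horn, 1969). The Gaussian, Laplace and rational quadratic kernels are examples. We write $A\circ B$ and $A^{\circ t}$ for entrywise products and powers. After rescaling the inputs, the Gaussian kernel is $k(x,x')=\exp(-|x-x'|^2/2)$. It satisfies $\|k_x-k_{x'}\|\le|x-x'|$.

## 3. Stability of the incremental projection

The argument has two steps. First we show that (1) controls the entrywise square $K\circ K$, for any kernel. Then we use infinite divisibility to return to $K$.

### 3.1. Squaring the kernel

We apply (1) to the $r$ largest coefficients of an approximate linear dependence, for a suitable $r$. Comparing determinants of all orders in this way recalls Wilkinson's (1961) analysis of complete pivoting. Inequality (4) below was suggested by the classical bound on the conductor of a curve singularity (Serre, 1988, Chapter IV).

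**Lemma 1.** *Let $K$ be an $n\times n$ positive semidefinite matrix with unit diagonal that satisfies (1). Then $\lambda_{\min}(K\circ K)\ge0.81\,\eta^4n^{-6-4L}$.*

**Proof.** Let $v_1,\dots,v_n\in\mathbb R^n$ be unit vectors with Gram matrix $K$, and let $c\in\mathbb R^n$. By continuity, scaling and relabelling, we may assume $1=|c_1|\ge\dots\ge|c_n|>0$. Define

$$M_r=\sum_{j\le r}c_jv_jv_j^{\top},\qquad G_r=|c_1\cdots c_r|^{1/r},\qquad \varepsilon^2=\|M_n\|_F^2=c^{\top}(K\circ K)c.$$

The nonzero eigenvalues of $M_r$ are those of $\operatorname{diag}(c_1,\dots,c_r)K_{\{1,\dots,r\}}$. By (1) and the arithmetic–geometric mean inequality, their absolute values sum to at least $r\eta^2G_r$.

Let $U$ be obtained from $M_r$ by replacing each nonzero eigenvalue by its sign. It has operator norm $1$ and Frobenius norm $\sqrt r$. Hence

$$r\eta^2G_r\le\operatorname{tr}(UM_r)=\operatorname{tr}(UM_n)-\sum_{j>r}c_jv_j^{\top}Uv_j\le\sqrt r\,\varepsilon+\sum_{j>r}|c_j|. \tag{4}$$

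Put $\theta=2L+3$ and choose $r\in\{1,\dots,n\}$ to maximize $r^\theta G_r$. For $j>r$,

$$|c_j|^{j-r}\le|c_{r+1}\cdots c_j|=G_j^j/G_r^r\le G_r^{j-r}(r/j)^{\theta j}.$$

With $s=\ln(j/r)$, this says $|c_j|\le G_r\exp(-\theta s/(1-e^{-s}))$. Since $s/(1-e^{-s})\ge1+s/2$ and $\theta\ge3$,

$$\sum_{j>r}|c_j|\le e^{-\theta}G_r\sum_{j>r}(r/j)^{3/2}\le2e^{-3}r\eta^2G_r\le0.1\,r\eta^2G_r.$$

The choice of $r$ also gives $G_r\ge r^{-\theta}$, because $G_1=1$. Substituting in (4),

$$\varepsilon\ge0.9\,\eta^2r^{1/2-\theta}\ge0.9\,\eta^2n^{1/2-\theta}.$$

Dividing $\varepsilon^2$ by $|c|^2\le n$ proves the lemma. □

### 3.2. Returning to the original kernel

We use two known facts. The first is an inequality of Vybíral (2020). If $B$ is an $n\times n$ real positive semidefinite matrix with unit diagonal and $J$ is the all-ones matrix, then

$$B\circ B\succeq J/n. \tag{5}$$

Indeed, for unit vectors $v_i\in\mathbb R^n$ with Gram matrix $B$, the matrix $M=\sum c_iv_iv_i^{\top}$ satisfies $(\sum c_i)^2=(\operatorname{tr}M)^2\le n\|M\|_F^2$.

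The second is the two-constants theorem (see Ransford, 1995). Suppose $g$ is analytic on $\operatorname{Re}w>0$ with $|g|\le b$, and its boundary values on a segment have modulus at most $a\le b$. If the segment subtends the angle $\omega\pi$ at $w$, then $|g(w)|\le a^\omega b^{1-\omega}$.

**Lemma 2.** *Let $A$ be an $n\times n$ infinitely divisible matrix with unit diagonal. Then $\lambda_{\min}(A)\ge(\lambda_{\min}(A\circ A)/n)^3$.*

**Proof.** Let $c$ be a real unit eigenvector for $\lambda=\lambda_{\min}(A)\le1$, and consider the entire function

$$\varphi(t)=\sum_{i,j}c_ic_jA_{ij}^t.$$

Since $0<A_{ij}\le1$, we have $|\varphi(t)|\le(\sum|c_i|)^2\le n$ for $\operatorname{Re}t\ge0$.

For $0\le t\le1$, write $A=A^{\circ t}\circ B\circ B$ with $B=A^{\circ(1-t)/2}$. By (5) and the Schur product theorem, $A\succeq A^{\circ t}/n$. Hence $0\le\varphi(t)\le n\lambda$ on $[0,1]$.

The function $g(w)=\varphi(\sqrt{1+w^2})$, with the principal square root, is analytic and bounded by $n$ on $\operatorname{Re}w>0$. Its boundary values on $[-\mathrm i,\mathrm i]$ have modulus at most $n\lambda$. This segment subtends the angle $\pi/3$ at $w=\sqrt3$. Therefore

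$$\lambda_{\min}(A\circ A)\le\varphi(2)=g(\sqrt3)\le(n\lambda)^{1/3}n^{2/3}=n\lambda^{1/3}.\qquad\square$$

### 3.3. The stability bound

**Theorem 1.** *Let $k$ be infinitely divisible with $k(x,x)=1$, and let $0<\eta<1$. The kernel matrix of every $\eta$-admissible sequence of length $n$ satisfies*

$$\lambda_{\min}(K)\ge\tfrac12\,\eta^{12}\,n^{-21-12\ln(1/\eta)}. \tag{6}$$

*In particular, (6) holds for every nonempty support set of Projectron, PDM and PDMB.*

**Proof.** Lemmas 1 and 2 give $\lambda_{\min}(K)\ge(0.81\,\eta^4n^{-7-4L})^3$, and $0.81^3>1/2$. □

Since $\lambda_{\max}(K)\le n$, the condition number is polynomial in $n$ for fixed $\eta$. Some polynomial growth is unavoidable. For the Gaussian kernel, take the origin followed by $n-1$ orthogonal vectors of length $\sqrt{\ln2}$. Then $p_j^2=1/2$ for $j\ge2$, while $(K^{-1})_{11}=n$.

The theorem also bounds the coefficients. Each mistake increases $\|f\|^2$ by at most $1$, so after $M$ mistakes

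$$\sum_i|\alpha_i|\le\sqrt{nM/\lambda_{\min}(K)}. \tag{7}$$

## 4. A worst case for dynamic memory

In this section $k$ is the Gaussian kernel. We first construct an admissible sequence in which later instances almost reproduce the first. We then insert further examples that prevent PDM from removing anything. Throughout,

$$\bar\eta=\max\{\eta,\eta'\}\le e^{-16},\qquad \bar L=\ln(1/\bar\eta),\qquad 4\le n\le\exp(\bar\eta^{-1/8}), \tag{8}$$

and $h=2\bar\eta$.

### 4.1. Passing the incremental projection

**Lemma 3.** *Let $t_1,\dots,t_m$ be distinct positive numbers and $w_l=\prod_{j\ne l}t_j/(t_j-t_l)$. For every point $\xi$ and unit vector $e$,*

$$\Big\|k_\xi-\sum_{l=1}^mw_lk_{\xi+t_le}\Big\|\le t_1\cdots t_m.$$

**Proof.** The $m$th derivative of $t\mapsto k_{\xi+te}$ has squared norm $(2m-1)!!\le(m!)^2$. So if $\|g\|\le1$, the function $t\mapsto g(\xi+te)$ has $m$th derivative bounded by $m!$. The $w_l$ are the Lagrange weights for evaluation at $0$. The interpolation remainder formula gives $|g(\xi)-\sum w_lg(\xi+t_le)|\le t_1\cdots t_m$. Take the supremum over $g$. □

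Many nearby collinear points would fail the test. We therefore store only the first node on each line, and approximate the other nodes recursively along new directions.

**Lemma 4.** *Under (8), there are points $x_1=0,x_2,\dots,x_n$ in the unit ball of $\mathbb R^{n-1}$ and an orthonormal basis $e_2,\dots,e_n$ such that $x_2=he_2$,*

$$x_j\cdot e_j=h,\qquad x_i\cdot e_j=0\quad(i<j), \tag{9}$$

*and the distance in (3) satisfies $E\le6(n/4)^{2-\bar L/8}$. Moreover $p_j>\bar\eta$ for all $j$.*

**Proof.** *The weights.* Set

$$m=\lfloor h^{-1/8}\rfloor,\qquad \rho_l=h^{1/(2l)},\qquad t_l=h^{1/2}l^2\rho_l\quad(1\le l\le m).$$

Then $h=t_1<\dots<t_m\le h^{1/4}$. As $\rho_l$ increases with $l$,

$$\frac{t_j}{t_l-t_j}\le\frac{\rho_j}{\rho_l}\,\frac{j^2}{l^2-j^2}\quad(j<l),\qquad \frac{t_j}{t_j-t_l}\le\frac{j^2}{j^2-l^2}\quad(j>l).$$

Writing $H_l$ for the $l$th harmonic number, we have

$$\prod_{j\ne l}\frac{j^2}{|j^2-l^2|}=\frac{2(m!)^2}{(m-l)!\,(m+l)!}\le2,\qquad \prod_{j<l}\frac{\rho_j}{\rho_l}=h^{(H_l-1)/2}.$$

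Since $H_l-1\ge\frac12\ln l$, it follows that

$$|w_l|\le l^{-\gamma}\quad(2\le l\le m),\qquad\text{where }\gamma=\tfrac14\ln(1/h)-1\ge2. \tag{10}$$

*The tree.* Consider finite words $v$ over $\{2,\dots,m\}$. Let $N(v)$ be the product of the letters and $W_v$ the product of their weights. Both equal $1$ for the empty word. Then

$$|W_v|\le N(v)^{-\gamma},\qquad \sum_vN(v)^{-2}\le\frac1{2-\pi^2/6}<3. \tag{11}$$

Let $Q=\sqrt n/2\ge1$ and $\mathcal T=\{v:N(v)\le Q\}$. This set is closed under taking prefixes, and $|\mathcal T|\le3Q^2\le n-1$. By (8), $\ln Q\le\frac12\bar\eta^{-1/8}\le m$.

Choose orthonormal vectors $e_v$ for $v\in\mathcal T$, and define

$$\xi_\emptyset=0,\qquad \xi_{vl}=\xi_v+t_le_v\quad(2\le l\le m),\qquad x_v=\xi_v+he_v.$$

List the origin first, then the points $x_v$ in order of word length. Complete the list to $n$ points by appending points $he$, each with a new orthonormal direction $e$.

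The point $x_u$ has a nonzero $e_v$-coordinate only if $v$ is a prefix of $u$. This gives (9). Words in $\mathcal T$ have length at most $\log_2Q\le2m$, so $|x_v|^2\le3mh^{1/2}\le1$.

*The dependence.* Lemma 3 gives, for $v\in\mathcal T$,

$$k_{\xi_v}=w_1k_{x_v}+\sum_{l=2}^mw_lk_{\xi_{vl}}+r_v,\qquad \|r_v\|\le h^{m/4}\le Q^{-\gamma}.$$

Multiply by $W_v$ and sum over $\mathcal T$. The terms $W_uk_{\xi_u}$ with $u\in\mathcal T\setminus\{\emptyset\}$ cancel, leaving

$$k_0-w_1\sum_{v\in\mathcal T}W_vk_{x_v}=\sum_{v\in\mathcal T,\ vl\notin\mathcal T}W_{vl}k_{\xi_{vl}}+\sum_{v\in\mathcal T}W_vr_v.$$

By (11), the right side has norm at most $3Q^{2-\gamma}+3Q^{-\gamma}\le6Q^{4-\bar L/4}$. This is the claimed bound on $E$.

*The test.* Fix $j\ge2$ and write $x_j=\xi+he_j$ with $\xi\perp e_j$. For every $x\perp e_j$ we have $k(x_j,x)=e^{-h^2/2}k(\xi,x)$. Thus $e^{-h^2/2}k_\xi$ is the projection of $k_{x_j}$ onto the closed span of $\{k_x:x\perp e_j\}$. That span contains $V_{j-1}$, so $p_j\ge(1-e^{-h^2})^{1/2}>h/2=\bar\eta$. □

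### 4.2. Passing the decremental projection

Presenting only these points would leave coefficients $\pm1$, and PDM would remove an instance once it became nearly redundant. We prevent this with examples that are projected rather than stored.

**Lemma 5.** *For the points of Lemma 4, there is a sequence of at most $200n^{10}/\eta^2$ examples in the unit ball on which PDM stores exactly $x_1,\dots,x_n$ and removes nothing. At the end, $\|f\|\le4n^5$ and every loss is at least $1$.*

**Proof.** The functions $u_j=(k_{x_j}-P_{j-1}k_{x_j})/p_j$ are orthonormal, and $u_j(0)=0$ for $j\ge2$. Put $b_{il}=\langle\chi_{in},u_l\rangle$. Projection onto $V_j$ preserves the values at $x_1,\dots,x_j$, so

$$\chi_{ij}=P_j\chi_{in}=\sum_{l\le j}b_{il}u_l\qquad(i\le j).$$

For $i<j$, evaluating at $x_j$ gives $0=\langle\chi_{i,j-1},P_{j-1}k_{x_j}\rangle+b_{ij}p_j$. Hence $b_{ij}^2\le\|\chi_{i,j-1}\|^2(1-p_j^2)/p_j^2$, and

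$$\|\chi_{ij}\|\le\|\chi_{i,j-1}\|/p_j. \tag{12}$$

*Choosing targets.* We claim that there are $s_2,\dots,s_n\in[-3n^4,3n^4]$ with

$$\Big|\sum_{l=2}^js_lb_{il}\Big|\ge3n\|\chi_{ij}\|\qquad(2\le j\le n,\ 1\le i\le j). \tag{13}$$

We have $b_{i1}=0$ for $i\ge2$, and $|b_{12}|=k(x_1,x_2)/p_2\ge1=b_{11}$. So for each pair $(i,j)$, some $l\in\{2,\dots,j\}$ has $|b_{il}|\ge\|\chi_{ij}\|/\sqrt n$. Draw the $s_l$ independently and uniformly from their interval. Conditioning on all but this one shows that the pair violates (13) with probability at most $n^{-5/2}$. There are fewer than $n^2$ pairs, which proves the claim.

*Projected examples.* For $j\ge2$, (9) gives $P_{j-1}k_{\tau e_j}=e^{-\tau^2/2}k_0$. Consequently

$$P_jk_{\tau e_j}=e^{-\tau^2/2}k_0+\beta_j(\tau)u_j,\qquad \beta_j(\tau)=\frac{e^{-\tau^2/2}k(x_j,0)(e^{h\tau}-1)}{p_j}. \tag{14}$$

Let $\tau_0=\eta/(16n^5)$. For $|\tau|\le\tau_0$, the number $\beta_j(\tau)$ has the sign of $\tau$ and modulus at least $h|\tau|/4$. By continuity it takes every value of modulus at most $\eta^2/(32n^5)$. The example $\tau e_j$ is never stored, because $\|k_{\tau e_j}-k_0\|<\eta$.

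*The run.* We proceed in stages $j=1,\dots,n$ and label every example against the current prediction. During stage $j$ we maintain

$$f=\sum_{i\le j}a_ik_{x_i}+\sum_{l=2}^j\sigma_lu_l,\qquad a_2,\dots,a_j\in\{\pm1\},\qquad |f(0)|\le j. \tag{15}$$

Here $\sigma_l=s_l$ for $l<j$, and $\sigma_j$ moves monotonically from $0$ to $s_j$. Evaluating (15) at $0$ gives $|a_1|\le2n$. Hence $\|f\|\le3n+3n^{9/2}\le4n^5$. We also show that every loss is at least $1$ at the end of each stage.

Stage 1 presents $x_1$. Then $f=\pm k_0$ and the only loss equals $1$.

Stage $j\ge2$ first presents $x_j$. It is stored because $p_j>\eta$, and $|f(0)|$ grows by at most $1$. Its loss is $p_j$. The older coefficients are unchanged, so by (2) and (12) their losses are also at least $p_j$. Since $p_j>\eta'$, nothing is removed.

We then repeat the following two steps until $\sigma_j=s_j$. Neither invokes the decremental projection.

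1. If $|f(0)|<1/2$, present $0$. This changes only $a_1$, and leaves $1/2\le|f(0)|\le1$.
2. Present $\tau e_j$ with $|\tau|\le\tau_0$ and label $y=-\operatorname{sign}f(0)$. This is a mistake, since $|f(\tau e_j)-f(0)|\le\|f\|\tau_0<1/2$. By (14), only $a_1$ and $\sigma_j$ change, and $|f(0)|$ does not increase. Choose $\tau$ so that $\sigma_j$ moves toward $s_j$ by $\eta^2/(32n^5)$, or reaches it.

These steps preserve (15), and the stage takes at most $200n^9/\eta^2$ rounds. At its end, (2) and (13) give

$$|\alpha_i|=\Big|a_i+\sum_{l=2}^js_lb_{il}\Big|\ge3n\|\chi_{ij}\|-2n\ge\|\chi_{ij}\|.$$

Every loss is therefore at least $1$. □

### 4.3. The matching example

**Theorem 2.** *Let $k$ be the Gaussian kernel, let $\eta>0$, and assume (8). There is a sequence of at most $200n^{10}/\eta^2$ examples in the unit ball of $\mathbb R^{n-1}$ after which PDM holds $n$ instances and*

$$\lambda_{\min}(K)\le36\,(n/4)^{4-\bar L/4},\qquad |\alpha_1|\ge\tfrac16(n/4)^{\bar L/8-2},\qquad \|f\|\le4n^5.$$

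*The same holds for Projectron, and for PDMB with $B\ge n$.*

**Proof.** Use the run of Lemma 5. The eigenvalue bound follows from (3) and Lemma 4. The loss of $x_1$ is at least $1$, so $|\alpha_1|\ge\|\chi_{1n}\|=1/E$. As nothing is removed, the three algorithms perform the same updates. □

Suppose that $\eta$ is small, $\eta'\le\eta$ and $8\le n\le\exp(\eta^{-1/8})$. Theorems 1 and 2 then show that the worst case of PDM over all dimensions is

$$\lambda_{\min}(K)=n^{-\Theta(\ln(1/\eta))}.$$

For $n=\lceil1/\eta\rceil$, the condition number reaches $\exp(\Theta(L^2))$ within $\eta^{-O(1)}$ rounds. A different choice among the removable instances would not help, since every loss exceeds $\eta'$ whenever the decremental step runs.

In the same range, the results determine the precision needed to store the hypothesis. By (6) and (7), relative errors $2^{-b}$ in the coefficients move $f$ by at most $\eta$ for some $b=O(L\ln n+\ln M)$. On the run above, such an error in $\alpha_1$ alone moves $f$ by more than $\|f\|$ unless $b=\Omega(L\ln n)$.

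## 5. Inputs of fixed dimension

The example of Section 4 uses a new direction for every instance. In a fixed dimension, the dependence on $n$ stops at about $L$.

**Theorem 3.** *Let $k$ be the Gaussian kernel on $\mathbb R^d$. There are $C_d,\eta_d>0$ such that the following holds for $\eta\le\eta_d$ and $n\ge2$, with $\mu=\min\{n,\ln(1/\eta)\}$. Every $\eta$-admissible sequence of length $n$ has $\lambda_{\min}(K)\ge\eta^{C_d\ln\mu}$, and some such sequence has $\lambda_{\min}(K)\le\eta^{(\ln\mu)/3}$.*

**Proof.** We take $L$ large in terms of $d$. For $n\le L$ the lower bound follows from Theorem 1. It remains to prove $\lambda_{\min}\ge\exp(-C_dL\ln L)$ for all $n$, and to give the example.

*Counting.* Let $\nu=\lfloor3L^2\rfloor$ and $D=\nu^d$. We claim that a ball of radius $L$ contains fewer than $2D$ of the points. Otherwise, centre the ball at $0$ and let $T$ index $2D$ points in it. Expand

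$$k(x,x')=e^{-(|x|^2+|x'|^2)/2}\sum_{r\ge0}(x\cdot x')^r/r!.$$

The terms with $r<\nu$ contribute a matrix of rank at most $D$. The remainder is positive semidefinite, with diagonal entries at most $e^{(e-1)L^2-\nu}\le e^{-2}\eta^4$. So the $D$ smallest eigenvalues of $K_T$ have mean at most $2e^{-2}\eta^4$. The other $D$ have mean at most $2$. Thus $\det K_T\le(4e^{-2}\eta^4)^D$, contradicting (1).

Let $A=K^{\circ1/2}$. By Theorem 1 and Lemma 2, the submatrix of $A$ on any ball of radius $L$ has smallest eigenvalue at least

$$\lambda_0=\big(\tfrac12\eta^{12}(2D)^{-22-12L}\big)^3=\exp(-O_d(L\ln L)).$$

Partitioning $\mathbb R^d$ into unit cubes and bounding row sums also gives $\|A\|=O_d(D)$.

*Localization.* For a unit vector $c$, put $c_i(z)=c_ie^{-|x_i-z|^2/2}$. Gaussian integration gives

$$c^{\top}Kc=\pi^{-d/2}\int_{\mathbb R^d}c(z)^{\top}A\,c(z)\,dz.$$

Split $c(z)=c'(z)+c''(z)$, where $c'(z)$ keeps the indices with $|x_i-z|\le L$. The integrand is at least

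$$\tfrac12c'(z)^{\top}Ac'(z)-c''(z)^{\top}Ac''(z)\ge\tfrac12\lambda_0|c'(z)|^2-\|A\|\,|c''(z)|^2.$$

Let $q=\pi^{-d/2}\int_{|z|>L}e^{-|z|^2}dz\le2^{d/2}e^{-L^2/2}$. Integrating, we obtain

$$c^{\top}Kc\ge\tfrac12\lambda_0(1-q)-q\|A\|\ge\lambda_0/4$$

for large $L$. This proves the lower bound.

*The example.* We work on a line. Let $m=\min\{n-1,\lfloor\sqrt L/2\rfloor\}$, and take $t_0=0$ and $t_l=\eta^{1/(2l)}$ for $1\le l\le m$. Then $t_j\le t_l/2$ for $j<l$. Consider

$$g_l(t)=e^{-(t-t_l)^2/2}\prod_{j=0}^{l-1}(t-t_j).$$

It vanishes at the earlier points, and $g_l(t_l)\ge2^{-l}\sqrt\eta$. The functions $(t-t_l)^re^{-(t-t_l)^2/2}/\sqrt{r!}$ are orthonormal in the Gaussian space of the line, so $\|g_l\|\le2^l\sqrt{l!}$. The distance tested at $t_l$ is therefore at least $4^{-m}\sqrt{\eta/m!}$, which exceeds $\eta$ for large $L$.

By (3) and Lemma 3,

$$\lambda_{\min}\le(t_1\cdots t_m)^2=\eta^{H_m}\le\eta^{(\ln\mu)/3}.$$

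Appending sufficiently distant points brings the length to $n$. This preserves admissibility and cannot increase $\lambda_{\min}$. □

Projectron, and PDMB with $B\ge n$, store any admissible sequence that is labelled against their predictions. They therefore attain this worst case. We have not shown that PDM with $\eta'>0$ attains it in a fixed dimension.

## 6. Conclusions

We have given the stability claim of He and Wu (2012) a quantitative form. For normalized infinitely divisible kernels, the incremental test alone keeps the condition number polynomial in the support size, with degree $O(1+\ln(1/\eta))$ in every dimension. For the Gaussian kernel, small $\eta$, $\eta'\le\eta$ and $8\le n\le\exp(\eta^{-1/8})$, this degree is optimal up to a constant factor, even with the decremental projection.

These are worst-case statements, and their constants are too large to predict rounding errors at thresholds such as $\eta=0.1$. Two questions remain open: the best constant in the exponent, and the correct degree when $\eta$ is fixed and $n\to\infty$. For $\eta<1/\sqrt2$, our results place that degree between $1$ and $21+12\ln(1/\eta)$.
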